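# Bandits for BMO Functions via Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit bandits whose expected reward has Bounded Mean Oscillation (BMO), under the $\delta$-regret of Wang and Rudin (2020). We give an algorithm whose $\delta$-regret, with high probability, does not grow with the horizon. Our bound replaces their zooming number with a quantity that is never larger, up to a constant, and can be exponentially smaller. We prove a lower bound that matches it up to logarithmic factors, and show that the minimax $\delta$-regret is $\Theta(\sqrt{T/\delta})$ for large $T$.

## 1 Introduction

In a continuum-armed bandit problem, a learner searches a continuous space for high rewards and pays for every poor trial. Most methods need the expected reward $f$ to be bounded. Wang and Rudin (2020) removed this requirement by assuming that $f$ is a BMO function, which permits jumps and logarithmic singularities. Since a best arm need not exist, they measure regret against the level $f^\delta$ exceeded by a $\delta$-fraction of the arms.

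Their main theorem concerns a zooming algorithm with resolution $\eta$. It bounds the $\delta$-regret by a zooming number $\widetilde N$ times a poly-log factor in the horizon $T$, for all $\delta$ above a random threshold. There are two difficulties with this bound. First, $\widetilde N$ is always at least $\min(1,e^{-f^\delta})/\eta$, so a fine resolution is expensive. Second, an optimistic algorithm must examine every singularity, although $\delta$-regret only asks it to find one.

To avoid both costs, we let a population of random cells climb the levels of $f$, and we resample the cells that succeed. The John-Nirenberg inequality controls the variance of this population. We call the algorithm *Bandit-BMO-S*. Our results are as follows.

- **Upper bound** (Theorem 1). For every admissible $\delta$ and every sufficiently fine $\eta$, the $\delta$-regret is $\widetilde{\mathcal O}(\mathcal H/\Delta)$ uniformly in $T$, where $\Delta\in(0,1]$ is a margin and $\mathcal H=\mathcal O(e^{-f^\delta}/\delta)$. It is also $\widetilde{\mathcal O}(\mathcal H+\sqrt{\mathcal HT})$. Refining the resolution costs only a power of $\log(1/\eta)$.
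- **Comparison** (Section 5.2). Theorem 1 recovers the earlier guarantee, up to logarithmic factors and a factor 2 in $\delta$. On a function with $M$ logarithmic singularities, our bound is poly-log in $M/\delta$, while the earlier one is polynomial in $M$ and $1/\delta$.
- **Lower bounds** (Theorems 2–4). Both rates are optimal up to logarithmic factors, and some dependence on $\eta$ is necessary. The worst-case rate is $\Theta(\sqrt{T/\delta})$. This answers the lower bound question of Wang and Rudin (2020, Section 8.1).

## 2 Related Works

The closest work is that of Wang and Rudin (2020), which builds on algorithms for Lipschitz bandits (Kleinberg et al., 2008; Bubeck et al., 2011). We know of no later improvement of their theorem. Krishnamurthy et al. (2019) treat discontinuous but bounded rewards.

A second line of work uses no geometry and draws arms at random. For bounded rewards, Chaudhuri and Kalyanakrishnan (2018) obtain regret $\mathcal O(1/\delta+\sqrt{(T/\delta)\log(\delta T)})$ against the top $\delta$-quantile. When a $\delta$-fraction of the arms is optimal, Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026) give upper and lower bounds that match up to logarithmic factors. For small $\delta$, the effective number of arms in all these results is $1/\delta$. Theorem 1 divides this number by $e^{f^\delta}$, which can itself be of order $1/\delta$. Theorem 4 removes the logarithm from the worst-case rate by adapting the unbalanced version (Lattimore, 2015) of MOSS (Audibert and Bubeck, 2009).

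Our search routine is fixed-effort multilevel splitting (Kahn and Harris, 1951; Garvels, 2000), a relative of "go with the winners" (Aldous and Vazirani, 1994). Its second-moment analysis follows the approach to unnormalized particle estimates of Cérou et al. (2011). See Golowich et al. (2026) for recent guarantees on particle search with inexact values. The new step here is to run splitting on noisy Calderón–Zygmund stopping cells, where the John-Nirenberg inequality gives both a variance bound and a stopping rule.

## 3 Preliminaries

Let $\mu$ be the Lebesgue measure on $[0,1)^d$, and let $\langle f\rangle_E$ be the mean of $f$ over $E$. The norm $\|f\|_{BMO}$ is the supremum of $\langle|f-\langle f\rangle_Q|\rangle_Q$ over rectangles $Q$. The sign $\lesssim$ hides absolute constants only.

We halve $[0,1)^d$ repeatedly, cycling through the coordinates, and call the resulting rectangles ***cells***. A cell of depth $i$ has measure $2^{-i}$. Every dyadic cube is a cell.

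**Definition 1.** Let $\beta>0$ and $K\ge1$. We call $(\beta,K)$ a *John-Nirenberg pair* for $f$ if, for every cell $q$ and every $\lambda>0$,
$$\mu\{x\in q:|f(x)-\langle f\rangle_q|>\lambda\}\le K\mu(q)e^{-\beta\lambda}.$$

The John-Nirenberg inequality gives this bound on cubes with $K=e$ and $1/\beta=e2^d\|f\|_{BMO}$ (John and Nirenberg, 1961; Wang and Rudin, 2020, Theorem 1). Rescaling the coordinates extends it to cells. We normalize the rewards accordingly.

**Assumption 1.** $\langle f\rangle_{[0,1)^d}=0$, and $(1,e^2)$ is a John-Nirenberg pair for $f$.

Wang and Rudin also take mean zero, and they use the stronger normalization $(1,1)$. We will need the following standard consequence of Definition 1. Proofs omitted from the text are in the appendices.

**Lemma 1.** *If $(\beta,K)$ is a John-Nirenberg pair, $q$ is a cell, and $E\subseteq q$ has positive measure, then*
$$\mu(E)\le eK\mu(q)\exp\big(-\beta|\langle f\rangle_E-\langle f\rangle_q|\big).$$

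## 4 Problem Setting: BMO Bandits at a Given Resolution

In round $t$ the learner plays $A_t\in[0,1)^d$ and observes $f(A_t)$ plus noise. The noise has mean zero and absolute value at most $D$. It is drawn afresh from a law that depends only on $A_t$.

**Definition 2** (Wang and Rudin, 2020). A number $\delta\in(0,1)$ is *admissible* if $\mu\{f>y\}=\delta$ for some $y$. The infimum of such $y$ is $f^\delta$. The $\delta$-regret is
$$R_T^\delta=\sum_{t=1}^T\big(f^\delta-\mathbb E[f(A_t)\mid\mathcal F_t]\big)_+,$$
where $\mathcal F_t$ records everything that happens before $A_t$ is drawn.

To *pull a cell* $q$ is to play a uniformly random arm in $q$. As in their paper, this costs $(f^\delta-\langle f\rangle_q)_+$.

Fix a resolution $\eta=2^{-k}$ with integer $k\ge1$, and a mass $\rho\in[\eta,1]$. From now on we use only cells of measure at least $\eta$. Let $S_w$ be the union of the cells with mean at least $w$, and set
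$$z=z_{\eta,\rho}:=\max\{w:\mu(S_w)\ge\rho\},\qquad n:=\lceil\log(1/\rho)\rceil+3.$$
The set $S_w$ is a disjoint union of cells with mean at least $w$. So Lemma 1 gives, for every pair $(\beta,K)$ and every cell $q$,
$$\mu(S_w)\le eKe^{-\beta w},\qquad 0\le z\le n,\qquad |\langle f\rangle_q|\le3+\log(1/\eta).\tag{1}$$

Our guarantee covers all $\delta$ with $f^\delta\le z$. This condition is deterministic, and a fine resolution always achieves it.

**Lemma 2.** *If $\delta$ is admissible and $\rho<\delta$, then $z_{\eta,\rho}>f^\delta$ for all sufficiently small $\eta$.*

**Definition 3.** The ***splitting number*** of $f$ is
$$\mathcal H:=\inf\left\{\frac{e^{-w}}{\rho}+K^4e^{6\beta}\,\frac{e^{-\beta w}}{\mu(S_w)}\right\},$$
where the infimum is over all John-Nirenberg pairs $(\beta,K)$ and all $w\in[0,n]$ with $\mu(S_w)>0$.

Intuitively, the second term is the cost of reaching level $w$, and it measures the slack in the John-Nirenberg inequality at that level. The first term is the cost of confirming that the search may stop. The constraint $w\le n$, and the choice $w=z$, $(\beta,K)=(1,e^2)$, give
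$$e^{-4}\le\mathcal H\lesssim e^{-z}/\rho.\tag{2}$$
In particular, $\mathcal H\lesssim e^{-f^\delta}/\delta$ when $\rho=\delta/2$ and $f^\delta\le z$.

## 5 Solve BMO Bandits via Splitting

Fix $\epsilon\in(0,1)$, and define
$$L=\log\frac{e}{\eta\epsilon},\qquad \ell=\Big\lceil\log_2\frac4\epsilon\Big\rceil,\qquad c_1=16e^{18},\qquad \Gamma=\frac{4c_1\ell n^2(k+1)}{\rho}.$$

**Estimates.** By Assumption 1, the reward $Y$ from pulling $q$ satisfies $\mathbb P(|Y-\langle f\rangle_q|>\lambda)\le e^{2+D-\lambda}$. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) therefore gives an absolute constant $c_0$ with the following property. For $\gamma\le1$, the average of $s$ pulls misses $\langle f\rangle_q$ by more than $\gamma$ with probability at most $2\exp(-s\gamma^2/(c_0(1+D)^2))$.

For $r\ge0$, an *$r$-estimate* of $q$ is the average of
$$s_r=\big\lceil c_0(1+D)^24^r\log(8(r+1)^2\Gamma/\epsilon)\big\rceil$$
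fresh pulls. Its error exceeds $2^{-r}$ with probability at most $\epsilon/(4(r+1)^2\Gamma)$. A $0$-estimate is called a ***test***.

**Descents.** A *descent from $Q$ at level $i$* draws $x$ uniformly from $Q$ and tests every cell $q$ with $x\in q\subseteq Q$. It outputs the largest of these cells whose result is at least $i$, if there is one.

**Climbs.** The routine $\mathrm{Climb}(N)$ starts from the list $P_0$ containing only $[0,1)^d$. For $i=1,\dots,n$, it makes $N$ independent descents at level $i$, each from a uniformly random entry of $P_{i-1}$. Their outputs, with repetitions, form $P_i$. The routine ends early if a list is empty.

> **Algorithm 1: Bandit-BMO-Splitting (Bandit-BMO-S)**
>
> *Inputs:* $D,\eta,\rho,\epsilon$.
>
> 1. **Search.** For $N=1,2,4,\dots$:
>    - Run $\mathrm{Climb}(N)$ independently $\ell$ times.
>    - Let $v=(m-1)_+$, where $m$ is the largest test result so far.
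>    - If $N\ge c_1ne^{-v}/\rho$, go to step 2.
> 2. **Eliminate.** Make all tested cells active. For $r=1,2,\dots$:
>    - Take an $r$-estimate of each active cell.
>    - Discard the cells whose estimate is more than $2^{1-r}$ below the largest one.

Step 2 is successive elimination (Even-Dar et al., 2006). The algorithm does not know $T$, $z$, $\mathcal H$, or the best John-Nirenberg pair.

### 5.1 Regret Analysis of Bandit-BMO-S

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-\epsilon$. For every $T$, every $\gamma\in(0,1]$, and every admissible $\delta$ with $\Delta:=z-f^\delta\ge0$,*
$$R_T^\delta\le C(1+D)^2L^6\,\mathcal H\,\frac{\log\log(16/\gamma)}{\gamma}+T(\gamma-\Delta)_+,$$
*where $C$ is an absolute constant.*

If $\Delta>0$, the choice $\gamma=\min(\Delta,1)$ gives a bound that does not involve $T$. For any $\Delta\ge0$, the choice $\gamma=\min(1,\sqrt{\mathcal H/T})$ gives $\widetilde{\mathcal O}(\mathcal H+\sqrt{\mathcal HT})$.

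We prove the theorem in two parts. **Part I** shows that the search is short and finds a good cell. **Part II** adds up the regret.

**Part I.** Since $v\ge0$, the search ends with $N\le2c_1n/\rho$. A climb makes at most $Nn(k+1)$ tests. Hence there are at most $\Gamma$ tests, and at most $\Gamma$ estimates for each $r$.

Consider the *clipped algorithm*, which projects every $r$-estimate of $q$ onto $[\langle f\rangle_q-2^{-r},\langle f\rangle_q+2^{-r}]$. By a union bound, it ever differs from Algorithm 1 with probability at most $\sum_{r\ge0}\epsilon/(4(r+1)^2)<\epsilon/2$. We analyze the clipped algorithm from here on. The next lemma is the main step.

**Lemma 3.** *Let $(\beta,K)$ be a John-Nirenberg pair, and let $w\in[0,n]$ satisfy $\mu(S_w)>0$. If*
$$N\ge16e^4K^4e^{6\beta}\,n\,\frac{e^{-\beta w}}{\mu(S_w)},\tag{3}$$
*then with probability at least $1/2$, the clipped $\mathrm{Climb}(N)$ tests a cell with mean at least $w$.*

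Intuitively, a cell that has just reached level $i$ has a chance of at most about $e^{-\beta(w-i)}$ of leading to level $w$. So no single cell carries much of the success probability, and resampling adds little variance. We apply the lemma twice.

*A good cell is found.* Let $N_z$ be the least power of two that is at least $c_1ne^{-z}/\rho$. If the search ends with $N<N_z$, then $v>z\ge0$, so some tested cell has mean above $z$. Otherwise the stage $N=N_z$ is run. This stage satisfies (3) with $w=z$ and the pair $(1,e^2)$. Thus, except with probability $2^{-\ell}\le\epsilon/4$, some tested cell has mean at least $z$.

*The search is short.* Fix $(w,\beta,K)$ attaining $\mathcal H$ within a factor 2. Let $N_w$ be the least power of two satisfying (3). Except with probability $\epsilon/4$, either the search ends before stage $N_w$, or $v\ge w-2$ from the end of that stage onward. In both cases it ends no later than the first $N\ge\max(N_w,c_1ne^{2-w}/\rho)$. This value is $\lesssim n\mathcal H$, so
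$$\text{number of tests}\lesssim\ell n^2k\,\mathcal H\lesssim L^4\mathcal H.\tag{4}$$

The three failure probabilities sum to at most $\epsilon$.

**Part II.** Assume that none of these failures occurs. Since $\log(\Gamma/\epsilon)\lesssim L$, we have
$$s_r\lesssim(1+D)^24^r\big(L+\log(r+1)\big).$$
By (1) and $f^\delta\le z$, any pull costs $\lesssim L$. By (4), the search and the first elimination round together cost $\lesssim(1+D)^2L^6\mathcal H$.

The tested cell with the largest mean is never discarded, and its mean is at least $z$. Every survivor of round $r$ therefore has mean at least $z-2^{2-r}$. So a pull in round $r\ge2$ costs at most $(2^{3-r}-\Delta)_+$.

The rounds with $2^{3-r}\le\gamma$ cost at most $T(\gamma-\Delta)_+$ in total. By (4), the other rounds cost
$$\lesssim L^4\mathcal H\sum_{r:\,2^r<8/\gamma}2^{-r}s_r\lesssim(1+D)^2L^4\mathcal H\,\frac{L+\log\log(16/\gamma)}{\gamma}.$$
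Adding the three contributions proves Theorem 1. ∎

### 5.2 Comparison with Bandit-BMO-Z

Let $\eta=2^{-dI}$ for a positive integer $I$. The algorithm Bandit-BMO-Z of Wang and Rudin has a zooming rate $\alpha$, plays $2^d$ arms per episode, and holds a collection $\mathcal Q_t$ of cubes after $t\le T$ episodes. Their Theorem 4 states that, with probability at least $1-2\epsilon$, its regret for admissible $\delta>|\mathcal Q_t|\eta$ is
$$\mathcal O\Big(\frac{1+2\alpha}{\alpha^2}\,2^d\,\Psi^2\,\widetilde N\log\frac T\epsilon\,\log\log\frac1\eta\Big),\qquad \Psi=\max\Big\{\log\frac{T^2}{\epsilon},\,2\log_2\frac1\eta\Big\}.\tag{5}$$
Here $\widetilde N$ is the supremum, over $\lambda\in(\eta^{1/d},1]$, of the number of cubes of edge $\lambda$ needed to cover all cubes $Q$ with
$$f^\delta-\langle f\rangle_Q\le(1+2\alpha)\log(2^d\lambda^d/\eta).\tag{6}$$
Write $b=2(\Psi+D)^2\log(2T^2/\epsilon)$.

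**Proposition 1.**

1. *We always have $\widetilde N\ge\min(1,e^{-f^\delta})/\eta$. Hence $\mathcal H\lesssim(\eta/\rho)\widetilde N$ whenever $f^\delta\le z$.*
2. *In any run of Bandit-BMO-Z whose confidence intervals are valid,*
$$\text{either}\quad t\le500(1+\alpha^{-2})\,b\,|\mathcal Q_t|\qquad\text{or}\qquad z_{\eta,\eta}\ge\log\frac1{|\mathcal Q_t|\eta}-0.1.$$

Their normalization gives $f^\delta\le\log(1/\delta)$, so item 1 yields $\widetilde N\ge\delta/\eta>|\mathcal Q_t|$. Now suppose $\delta\ge2|\mathcal Q_t|\eta$, and run Algorithm 1 with the same $\eta$ and with $\rho=\eta$. This needs no knowledge of $\delta$.

- In the first case of item 2, bound (5) is linear in the number of pulls, up to logarithmic factors. Algorithm 1 meets it because each pull costs $\lesssim L$.
- In the second case, $\Delta\ge1/2$. Theorem 1 then gives regret $\lesssim(1+D)^2L^6\widetilde N$ at all horizons.

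Thus we recover (5) up to logarithmic factors and a factor 2 in $\delta$. Any larger $\rho$ with $z_{\eta,\rho}\ge f^\delta$ improves the bound on $\mathcal H$ by a further factor $\rho/\eta$.

**Remark 1** (An exponential improvement). Let $d=1$, $\kappa\in(0,1]$ and $\delta\le1/2$. Cut $[0,1)$ into $M$ equal blocks, where $M$ is a power of two, and let $c(x)$ be the midpoint of the block containing $x$. Consider
$$f(x)=\kappa\Big(\log\frac1{2M|x-c(x)|}-1\Big).$$
With suitable $\eta$ and $\rho$, Theorem 1 gives $\sup_TR_T^\delta=\mathcal O_\kappa\big(\log^6(M/(\delta\epsilon))\big)$. In contrast, $\widetilde N\ge\delta^{\kappa-1}$ for all parameters to which (5) applies. Outside the linear regime above, we also have $\widetilde N\ge M$. Details are in Appendix A.5.

## 6 Obtain Lower Bounds via Logarithmic Bumps

In this section $D=1$, and an *instance* is a BMO function satisfying Assumption 1, together with a noise law. Algorithms may know $\delta$ and $T$.

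A needle of measure below $\delta$ is invisible to the $\delta$-regret. We therefore use many logarithmic bumps, and let one of them rise above the others on a set of measure slightly more than $\delta$.

**Theorem 2.** *Let $B\ge4$ be an integer, $\delta\le1/(3B)$, $0<\Delta\le1/16$ and $T\le B/(512\Delta^2)$. Let $\rho=\delta/8$ and $\eta\le(\delta/8)^d$. For every algorithm there is an instance on which $\delta$ is admissible and*
$$z=f^\delta+\Delta,\qquad \mathcal H\lesssim e^{-z}/\rho\le8eB,\qquad \mathbb ER_T^\delta\ge\Delta T.$$

Taking $T$ as large as allowed gives $\Omega(B/\Delta)$. For $T\ge B$, taking $\Delta=\sqrt{B/(512T)}$ gives $\Omega(\sqrt{BT})$. Theorem 1 with $\epsilon=1/T$ matches both up to logarithmic factors.

One might hope to remove $\eta$ from Theorem 1. The next result rules this out, even when $e^{-f^\delta}/\delta$ is a constant. Its proof hides the bumps at a scale that the algorithm never examines.

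**Theorem 3.** *Let $\delta\le1/50$ and $T=\lfloor1/(50\delta)\rfloor$. For every algorithm there is an instance on which $\delta$ is admissible, $e^{-f^\delta}/\delta\le4$, and $\mathbb ER_T^\delta\ge T$.*

Finally, we determine the rate when nothing is known about the resolution.

**Theorem 4.** *Let $\delta\le1/12$ and $T\ge\delta^{-1}\log^3(e/\delta)$. Then*
$$\sqrt{T/\delta}\ \lesssim\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb ER_T^\delta\ \lesssim\ \sqrt{T/\delta},$$
*where the supremum is over instances on which $\delta$ is admissible.*

## 7 Discussion on Future Directions

### 7.1 Logarithmic Factors

We have not optimized the factor $L^6$ or the large constant $c_1$. When $\mathcal H$ and $\widetilde N$ are comparable and $T$ is moderate, (5) can be smaller than our bound by logarithmic factors. The sharp power of $L$ is open.

### 7.2 Choice of Resolution

Theorem 3 shows that resolution has a price, but it does not determine that price. A descent tests all $k+1$ scales. A binary search over scales might replace $\log(1/\eta)$ with $\log\log(1/\eta)$ in the number of tests.

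## 8 Conclusion

At a given resolution, the cost of a BMO bandit problem is controlled by the slack in the John-Nirenberg inequality. Multilevel splitting attains this cost without visiting every singularity, and its $\delta$-regret stays bounded whenever the margin is positive.

## References

- Aldous, D. and Vazirani, U. (1994). "Go with the winners" algorithms. *FOCS*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *JMLR* 12.
- Cérou, F., Del Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47.
- Chaudhuri, A. R. and Kalyanakrishnan, S. (2018). Quantile-regret minimisation in infinitely many-armed bandits. *UAI*.
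- de Heide, R., Cheshire, J., Ménard, P., and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Garvels, M. (2000). *The Splitting Method in Rare Event Simulation*. PhD thesis, University of Twente.
- Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
- Ji, K., Di, Q., Zhao, Q., Zhao, H., and Gu, Q. (2026). Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659.
- John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14.
- Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *NBS Appl. Math. Series* 12.
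- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Krishnamurthy, A., Langford, J., Slivkins, A., and Zhang, C. (2019). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *COLT*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, T. and Rudin, C. (2020). Bandits for BMO functions. *ICML*. arXiv:2007.08703.
- Zhu, Y. and Nowak, R. (2020). On regret with multiple best arms. *NeurIPS*.

## A Main Proofs

### A.1 Proof of Lemma 1

By the layer-cake formula,
$$\mu(E)\,|\langle f\rangle_E-\langle f\rangle_q|\le\int_0^\infty\min\{\mu(E),K\mu(q)e^{-\beta\lambda}\}\,d\lambda=\frac{\mu(E)}\beta\Big(1+\log\frac{K\mu(q)}{\mu(E)}\Big).$$
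Rearranging gives the claim. ∎

### A.2 Proof of Lemma 2

The map $y\mapsto\mu\{f>y\}$ is right-continuous. So $\mu\{f>f^\delta\}=\delta$, and $\mu\{f>w\}>\rho$ for some $w>f^\delta$. By martingale convergence, the means of the cells containing $x$ tend to $f(x)$ for almost every $x$. As $\eta\to0$, the sets $S_w$ therefore increase to a set containing almost all of $\{f>w\}$. Hence $z\ge w$ for small $\eta$. ∎

### A.3 Proof of Lemma 3

Put $\theta=2e^2K^2e^{3\beta}$ and $p=\mu(S_w)$. Condition (3) reads $N\ge4\theta^2ne^{-\beta w}/p$. By (1), $p\le\theta e^{-\beta w}$, so we also have $N\ge2\theta n$.

For a cell $q$ and a real number $y$, let $E_y(q)$ be the union of the cells inside $q$ with mean at least $y$. Set $\psi_y(q)=\mu(E_y(q))/\mu(q)$. Lemma 1 gives
$$\psi_y(q)\le eKe^{-\beta(y-\langle f\rangle_q)}.\tag{7}$$

**Step 1: cells in $P_i$ have mean close to $i$.** We claim that every $q\in P_i$ satisfies
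$$\langle f\rangle_q\ge i-1,\qquad e^{\beta\langle f\rangle_q}\le2eKe^{\beta(i+1)}.$$
Both bounds hold for $i=0$. For $i\ge1$, the first holds because the test of $q$ returned at least $i$.

If $q$ is the starting cell of its descent, the second bound follows by induction. Otherwise, the cell $q^+$ of which $q$ is a half was tested with a result below $i$, so $\langle f\rangle_{q^+}<i+1$. Lemma 1 applied to $q\subset q^+$ then gives the second bound.

Together with (7), the claim yields, for all $q\in P_i$ and all $y$,
$$\psi_{i-1}(q)=1,\qquad \psi_y(q)\le\theta e^{-\beta(y-i+2)}.\tag{8}$$

**Step 2: one descent.** Let a descent from $Q$ at level $i$ have point $x$ and output $Q'$. If there is no output, set $E_y(Q')=\emptyset$ and $\psi_y(Q')=0$.

The event $Q'=q$ requires $x\in q$. Beyond that, it depends only on the tests of the cells between $Q$ and $q$, which are the same cells for all $x\in q$. So given $Q'=q$, the point $x$ is uniform on $q$. Since $E_y(Q')\subseteq E_y(Q)$,
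$$\mathbb E\,\psi_y(Q')=\mathbb P\big(x\in E_y(Q')\big)\le\psi_y(Q).\tag{9}$$

Equality holds when $i\le y-1$. Indeed, if $x\in E_y(Q)$, then $x$ lies in a tested cell with mean at least $y$. That test returns at least $i$, so $Q'$ exists and contains the cell. Thus $x\in E_y(Q')$.

**Step 3: a second-moment recursion.** Let $W_0=1$ and $W_i=W_{i-1}|P_i|/N$. Let $G_i(\psi)$ be $W_i$ times the average of $\psi$ over $P_i$. Both quantities are zero once a list is empty. For $i\ge1$,
$$G_i(\psi)=\frac{W_{i-1}}N\sum_{q\in P_i}\psi(q).$$
Write $h=\psi_w$, $J=\max(0,\lfloor w\rfloor-1)$ and $u_i=\mathbb E[W_iG_i(h)]$. Note that $w-2\le J\le n-1$. The equality case of (9) gives $\mathbb EG_J(h)=G_0(h)=p$.

Given the past, the $N$ descents at level $i$ are independent and identically distributed. Expand $G_i(\psi_y)G_i(h)$ as a double sum over descents. Use (9) for the off-diagonal terms, and use (8) and (9) for the diagonal terms. This gives
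$$\mathbb E[G_i(\psi_y)G_i(h)]\le\mathbb E[G_{i-1}(\psi_y)G_{i-1}(h)]+\frac\theta Ne^{-\beta(y-i+2)}u_{i-1}.\tag{10}$$

Fix $1\le j\le J$ and take $y=j-1$. Then $G_j(\psi_y)=W_j$ by (8), and $G_0(\psi_y)\le\theta e^{-\beta j}$ by (7). Summing (10) over $i=1,\dots,j$ gives
$$e^{\beta j}u_j\le\theta p+\frac\theta N\sum_{i=0}^{j-1}e^{\beta i}u_i.$$
Since $u_0=p$ and $N\ge2\theta n$, induction yields
$$u_j\le2\theta pe^{-\beta j}\qquad(0\le j\le J).\tag{11}$$
Now take $y=w$ in (10), sum over $i=1,\dots,J$, and use (11):
$$\mathbb E\,G_J(h)^2\le p^2+\frac{2J\theta^2pe^{-\beta w}}N.\tag{12}$$

**Step 4: the last level.** Call a descent at level $J+1$ *successful* if its point $x$ lies in $E_w(Q)$, where $Q$ is its starting cell. Such a descent tests a cell with mean at least $w$. Let $Z$ be $W_J/N$ times the number of successful descents.

Given the past, this number is binomial. Hence $\mathbb EZ=\mathbb EG_J(h)=p$ and $\mathbb EZ^2\le\mathbb EG_J(h)^2+u_J/N$. By (11) and $J\ge w-2$, we have $u_J\le2\theta^2pe^{-\beta w}$. With (12), this gives
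$$\operatorname{Var}Z\le\frac{2n\theta^2pe^{-\beta w}}N\le\frac{p^2}2.$$
Chebyshev's inequality now gives $\mathbb P(Z=0)\le1/2$. ∎

### A.4 Proof of Proposition 1

**Item 1.** If the unit cube satisfies (6) for some $\lambda$, then $\widetilde N\ge\lambda^{-d}$. There are three cases.

- If $f^\delta\le0$, the unit cube satisfies (6) for all $\lambda>\eta^{1/d}$. So $\widetilde N\ge1/\eta$.
- If $0<f^\delta\le\log(1/\eta)$, it satisfies (6) for $\lambda^d=\eta e^{f^\delta}$.
- If $f^\delta>\log(1/\eta)$, the claimed bound is below 1. Some cube has mean above $f^\delta$ by Lebesgue differentiation, so $\widetilde N\ge1$.

The second statement follows from (2) and $z\ge\max(0,f^\delta)$.

**Item 2.** We use three facts from Wang and Rudin (2020, Section 6, including Propositions 1 and 2).

- The parent cubes are dyadic, have measure at least $\eta$, and partition the arm space.
- Each episode selects the parent cube $q$ with the largest index. The index is the empirical mean, plus the confidence width $\sqrt{b/\max(1,\text{samples in }q)}$, plus $\log(\mu(q)/\eta)$.
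- A parent cube of measure above $\eta$ is selected at most $b/(\alpha\log2)^2$ times.

Suppose the first alternative fails. Then some cube is selected more than $500(1+\alpha^{-2})b$ times, so it has measure $\eta$. At its last selection, its confidence width is at most $0.05$. Its index is then at most $z_{\eta,\eta}+0.1$.

In the same episode, Jensen's inequality gives $\sum_q\mu(q)e^{\langle f\rangle_q}\ge1$, where the sum is over parent cubes. Some parent cube therefore has $\mu(q)e^{\langle f\rangle_q}\ge1/|\mathcal Q_t|$. Its index is at least $\log(1/(|\mathcal Q_t|\eta))$. Comparing the two indices proves the claim. ∎

### A.5 Elaboration of Remark 1

The next lemma covers every function constructed in this paper.

**Lemma 4.** *Partition $[0,1)$ into finitely many intervals, called blocks. On each block let $g(x)=\phi(-\log|x-c|)$, where $c$ is an interior point and $\phi\ge0$ is nondecreasing and 1-Lipschitz. Both $c$ and $\phi$ may depend on the block. Suppose $g$ vanishes at the ends of every block. Then $x\mapsto g(x_1)$ has the John-Nirenberg pair $(1,e^2)$ and BMO norm at most 4.*

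*Proof.* It suffices to treat an interval $I$. Let $Y=g-\inf_Ig$. We claim that
$$\mu\{x\in I:Y>\lambda\}\le2\mu(I)e^{-\lambda}.$$

Suppose $I$ lies in one block, and let $R=\sup_I|x-c|$. Then $Y\le\log(R/|x-c|)$. If $c\in I$, the set $\{x\in I:|x-c|<Re^{-\lambda}\}$ has length at most $2Re^{-\lambda}\le2\mu(I)e^{-\lambda}$. If $c\notin I$, its length is at most $\mu(I)e^{-\lambda}$. If instead $I$ meets several blocks, then $g$ has infimum zero on each piece, and we add the bounds for the pieces.

The claim gives $0\le\langle Y\rangle_I\le2$, so the mean oscillation is at most 4. For $\lambda\ge2$, the inequality $|Y-\langle Y\rangle_I|>\lambda$ forces $Y>\lambda$, and the claim gives the bound in Definition 1. For $\lambda<2$, that bound is trivial. ∎

By Lemma 4, the function in Remark 1 has the pair $(1/\kappa,e^2)$. It has mean zero, and $f^\delta=\kappa(\log(1/\delta)-1)$. The cells of length $2^{-i}/(2M)$ adjacent to the midpoints have mean $\kappa i\log2$ and total measure $2^{-i}$.

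*Our bound.* Take $\rho=\delta/2$, and let $\eta$ be the largest power of two not exceeding $\rho^{1/\kappa}/(4M)$. Put $i=\lceil\kappa^{-1}\log_2(1/\rho)\rceil$ and $w=\kappa i\log2\le n$. Then $e^{-w}\le\rho$ and $\mu(S_w)\ge e^{-w/\kappa}$, so $\mathcal H\le1+e^{8+6/\kappa}$. Using $i=\lfloor\log_2(1/\rho)\rfloor$ instead shows that $z\ge\kappa\log(1/\delta)$, so $\Delta\ge\kappa$. Now apply Theorem 1 with $\gamma=\kappa$.

*The earlier bound.* Bound (5) requires $\eta<\delta$, so item 1 of Proposition 1 gives $\widetilde N\ge\delta^{\kappa-1}$. For any $\eta$ we have $z_{\eta,\eta}\le(\log\frac1{2M\eta})_+$. The second case of item 2 therefore gives $|\mathcal Q_t|\ge0.9\min(2M,1/\eta)$. Since $|\mathcal Q_t|\eta<\delta\le1/2$, the minimum equals $2M$. Hence $\widetilde N\ge|\mathcal Q_t|\ge M$.

## B Additional Proofs

### B.1 Proof of Theorem 2

Cut the first coordinate into $B$ equal blocks, with midpoints $c(x_1)$. Put
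$$g(x)=\log\frac1{2B|x_1-c(x_1)|},\qquad y=\log\frac1{B\delta}>1.$$
For $i=1,\dots,B$, let $g_i=\min(g,y+\Delta)$ on block $i$ and $g_i=\min(g,y-3\Delta)$ elsewhere. These functions have a common mean $m\in[0,1]$. By Lemma 4, $f_i=g_i-m$ is a BMO function satisfying Assumption 1. We also use the reference function $f_0=\min(g,y-3\Delta)-m$.

*Parameters.* For $s\in[y-3\Delta,y+\Delta)$ we have $\mu\{g_i>s\}=e^{-s}/B$. So $\delta$ is admissible and $f_i^\delta=y-m$.

The maximum of $f_i$ is attained on a slab of width $\delta e^{-\Delta}\ge\delta/2$. This slab contains the slab over a dyadic interval of length at least $\delta/8$, which is a union of dyadic cubes of measure at least $\eta$. Hence $z=f_i^\delta+\Delta$, and $e^{-z}/\rho\le8eB$.

*Noise.* Where $g<y-3\Delta$, rewards are noiseless. Elsewhere they take the two values $y-3\Delta-m\pm\frac12$, with probabilities that give the required mean. The reward laws under $f_0$ and $f_i$ differ only in block $i$. There the means differ by some $s\le4\Delta\le1/4$, so one pull has KL divergence $-\frac12\log(1-4s^2)\le64\Delta^2$.

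*Regret.* We finish with the change of measure of Auer et al. (2002). Let $T_i$ count the pulls in block $i$, and choose $i$ with $\mathbb E_0T_i\le T/B$. The chain rule and Pinsker's inequality give
$$\mathbb E_iT_i\le T/B+T\sqrt{32\Delta^2T/B}\le T/2.$$
The gap $f_i^\delta-f_i$ is at least $3\Delta$ outside block $i$ and at least $-\Delta$ inside it. Therefore
$$\mathbb E_iR_T^\delta\ge\sum_t\mathbb E_i[f_i^\delta-f_i(A_t)]\ge3\Delta T-4\Delta\,\mathbb E_iT_i\ge\Delta T.\qquad∎$$

### B.2 Proof of Theorem 3

Let $y=\log(1/(2\delta))$. Cut the first coordinate into $M$ equal blocks. Draw a center $c_j$ uniformly from the middle half of block $j$, independently over $j$. On block $j$, set
$$g(x)=\min\Big\{y+1,\ \Big(\log\frac1{4M|x_1-c_j|}\Big)_+\Big\}.$$
For $0\le s<y+1$ we have $\mu\{g>s\}=e^{-s}/2$. So the mean $m\le1/2$ of $g$ depends on neither $M$ nor the centers. By Lemma 4, $f=g-m$ is a BMO function satisfying Assumption 1. Moreover $f^\delta=y-m$, so $e^{-f^\delta}/\delta=2e^m\le4$. For each fixed arm $x$ and each $s\ge0$, the random center gives $\mathbb P(g(x)>s)\le e^{-s}$.

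Let the reward be an unbiased random rounding of $g(A_t)$ to a neighboring integer, minus $m$. Rewards then lie in a finite set that does not depend on $M$.

Fix the algorithm's random seed, including the randomness used to draw arms. Over all reward sequences, it can play only finitely many arms in $T$ rounds. Call the seed *separated* if any two distinct first coordinates of these arms differ by more than $1/M$. Every seed is separated for large $M$. So we can fix $M$ such that the seed fails to be separated with probability at most $1/(y+1)$.

For a separated seed, each pull either repeats an earlier first coordinate or enters a new block. A repeated coordinate gives a value of $g$ that has already occurred. A new block has a center independent of the history. Hence $\mathbb P(\max_tg(A_t)>s)\le Te^{-s}$, and $\mathbb E\max_tg(A_t)\le1+\log T$.

Averaging over all seeds gives $\mathbb Eg(A_t)\le2+\log T$. Therefore
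$$\mathbb ER_T^\delta\ge T(y-2-\log T)\ge T(\log25-2)\ge T.$$
This is an average over the centers, so some choice of centers attains it. ∎

### B.3 Proof of Theorem 4

The lower bound is Theorem 2 with $B=\lfloor1/(3\delta)\rfloor$ and $\Delta=\sqrt{B/(512T)}$.

For the upper bound, put $u=T\delta\ge\log^3(e/\delta)$. The target is $\sqrt{T/\delta}=\sqrt u/\delta=T/\sqrt u$.

*The algorithm.* Draw $J=\lceil\log u\rceil$ groups of $\lceil2/\delta\rceil$ independent uniform arms, numbered $j=0,\dots,J-1$. Play each arm once, and then always play an arm with the largest index. After $s$ pulls, an arm in group $j$ has index
$$\text{empirical mean}+b_s-\frac{2^j}{\sqrt u},\qquad b_s=\sqrt{\tfrac4s\big(\log\tfrac us\big)_+}.$$

We use the following bound (Lattimore, 2015; see also Lattimore and Szepesvári, 2020, Lemma 9.3). If $\bar\xi_s$ are the running means of independent centered 1-sub-Gaussian variables, then for $x>0$,
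$$\mathbb P(\exists s\le T:\ \bar\xi_s+b_s\le-x)\le\frac{20}{ux^2}.\tag{13}$$

Let $g_a=(f^\delta-f(a))_+$. By Jensen's inequality, $\mathbb ER_T^\delta\le\mathbb E\sum_tg_{A_t}$. Assumption 1 gives $f^\delta\le2+\log(1/\delta)$ and $\mu\{f<-s\}\le e^{2-s}$. Over the drawn arms, it follows that
$$\mathbb Eg_a\lesssim\log(e/\delta),\qquad \big(\mathbb E\max_ag_a^2\big)^{1/2}\lesssim\log(u/\delta).$$

*First pulls.* These cost $\lesssim\delta^{-1}J\log(e/\delta)\lesssim\delta^{-1}u^{1/3}\log u\lesssim\sqrt u/\delta$.

*No good arm.* Call an arm *good* if $g_a=0$. A group has no good arm with probability at most $e^{-2}$, so all groups lack one with probability at most $u^{-2}$. By Cauchy–Schwarz, this event costs $\lesssim Tu^{-1}\log(u/\delta)\lesssim\sqrt u/\delta$.

*Small gaps.* Otherwise, let $a^*$ be the first good arm, and let $j^*$ be its group. Let $V\ge0$ be the largest amount by which the index of $a^*$ falls below $f^\delta$ over $s\le T$. Set $V=0$ if there is no good arm. The probability that $j^*=j$ is at most $e^{-2j}$, so (13) gives
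$$\mathbb EV\le\sum_j\frac{2^je^{-2j}}{\sqrt u}+\int_0^\infty\min\Big(1,\frac{20}{ux^2}\Big)dx\lesssim\frac1{\sqrt u}.$$
Pulls with $g_a\le2V$ therefore cost $\lesssim T/\sqrt u$.

*Large gaps.* Suppose $a^*$ exists, and let an arm $a$ in group $j$ have $g_a>2V$. It is played again after $s$ pulls only if its noise average satisfies
$$\bar\xi_s+b_s\ge y_a:=\frac{g_a}2+\frac{2^j}{\sqrt u}.$$
Since $b_s\le2u^{1/4}s^{-3/4}$, we have $b_s\le y_a/2$ once $s\ge7u^{1/3}y_a^{-4/3}$. Given the drawn arms, the expected number of $s$ satisfying the display is thus at most
$$7u^{1/3}y_a^{-4/3}+\sum_{s\ge1}e^{-sy_a^2/8}\le7u^{1/3}y_a^{-4/3}+8y_a^{-2}.$$
Multiply by $g_a\le2y_a$ and use $y_a\ge2^j/\sqrt u$. The arm then costs at most $30\sqrt u\,2^{-j/3}$ in expectation. Summing over all arms gives $\lesssim\sqrt u/\delta$.

Each of the four contributions is $\lesssim\sqrt{T/\delta}$. ∎
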